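# On Monotone Metrics and Constant-Factor MAP Inference with Ordered Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** MAP inference in a pairwise Markov random field with a metric on its $k$ labels can be approximated within a factor $O(\log k)$, and in general not within a constant. Constant factors are known for particular metrics, such as the Potts and truncated linear models. We show that an order on the labels is enough. If the distance between two labels never decreases as they move apart, then the problem has a constant-factor approximation algorithm, and its standard linear relaxation has a constant integrality gap. Neither translation invariance nor a doubling condition is assumed.

The proof rests on a structure theorem: the labels of every such metric can be placed on the real line so that the metric behaves like a concave function of length at every location and scale. Random bins in these coordinates give a hierarchy with constant expected distortion, on which inference is performed by minimum cuts. The same construction yields locality-sensitive hashing with constant distortion, both for the labels and for distributions over them.

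## 1 Introduction

An instance of *metric labeling* [13] consists of a graph $(V,\mathcal E)$ with weights $w_{uv}\ge0$, a metric $d$ on the labels $[k]=\{1,\dots,k\}$, and unary costs $\theta_u:[k]\to[0,\infty)$. The task is to find $z:V\to[k]$ minimizing the energy
$$F(z)=\sum_{u\in V}\theta_u(z_u)+\sum_{uv\in\mathcal E}w_{uv}\,d(z_u,z_v).\tag{1}$$
This is maximum a posteriori (MAP) inference in a pairwise Markov random field. Its standard relaxation [5] assigns a distribution $p_u$ on $[k]$ to each vertex and a coupling $\pi_{uv}$ of $p_u$ and $p_v$ to each edge. It minimizes $U+P$, where
$$U=\sum_u E_{x\sim p_u}[\theta_u(x)],\qquad P=\sum_{uv}w_{uv}E_{(x,y)\sim\pi_{uv}}[d(x,y)].\tag{2}$$

For arbitrary metrics, random embeddings into ultrametrics give the factor $O(\log k)$ [13, 7]. The relaxation can have a gap of this order [12], and no constant factor is possible unless P = NP [6]. Better results therefore require special metrics. The factor is $2$ for the Potts metric [13, 2] and $1$ for $|i-j|$ [11]. For $\min\{|i-j|,M\}$, Gupta and Tardos [9] obtained $4$, and Chekuri et al. [5] obtained $2+\sqrt2$. Ultrametrics admit a constant [13]. Li and Anantharam [17] give $7.56$ for ultrametrics and $10.55/(1-q)$ for $|i-j|^q$ with $0<q<1$.

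All these examples share one property. For a suitable order of the labels,
$$d(i,j)\le d(i',j')\qquad\text{whenever}\quad i'\le i\le j\le j'.\tag{3}$$
We call such a metric *monotone*. In seriation it is called Robinsonian [22], and a suitable order can be found in time $O(k^2)$ when one exists [20]. Condition (3) is a minimal requirement for ordinal labels such as ratings, depths, or intensities, since it says only that a wider disagreement costs at least as much. It allows the shape of the penalty to change arbitrarily along the scale. To our knowledge, the best published factor for this class, in terms of $k$, is the general $O(\log k)$. Embedding into ultrametrics cannot improve it, because the line already needs logarithmic distortion [1].

We prove that (3) alone implies a constant factor. Theorem 6 gives an absolute constant $\alpha$ and a randomized polynomial-time algorithm whose output satisfies
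$$E[F(z)]\le(1+\epsilon)(U+\alpha P)\tag{4}$$
for every monotone metric and every solution of the relaxation.

The difficulty is to avoid paying once at every scale. For a concave prior $g(|i-j|)$, the ratio $g(r)/r$ decreases in $r$. The scales at which it halves can then be used to make the losses sum geometrically. A monotone metric has no such ratio to begin with: it may be linear in one place and flat in another, with the two behaviors interlaced at all scales. In Section 2 we construct coordinates in which the ratio of distance to length decreases, up to a constant, along *every* nested sequence of intervals. Section 3 gives examples. In Section 4 we apply randomly shifted bins, as in [21], in these coordinates, and in Section 5 we solve the inference problem on the resulting hierarchy.

The algorithm combines two known devices, interval moves [9, 16] and the bottom-up fusion of labelings of Kumar and Koller [15]. Its analysis follows the principle that moves can imitate rounding [14]. Kumar and Koller use ultrametric hierarchies and obtain $O(\log k)$. They ask for other hierarchical distances that approximate the label distance accurately, can be found efficiently, and support such moves. The chain distance of Section 4 has these properties for all monotone metrics.

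The geometric part also has precedents. Monotone metrics are discrete arcs of bounded turning. Herron and Meyer [10] model such curves by diameter functions on a fixed dyadic system, whereas random shifts require control of all intervals. Refining a measure while keeping neighboring masses comparable is an idea of Vol'berg and Konyagin [23]; see also [3]. Those constructions assume doubling and lose a little in the exponent, and we need the exact exponent without doubling. For doubling arcs, Freeman and Gartland [8] proved that the transportation cost space is isomorphic to an $L_1$ space, which is related to our hashing corollaries.

Section 6 reviews the results.

## 2 Characterization of Monotone Metrics

Throughout, $d$ is a monotone metric on $[k]$ with $k\ge2$, and $D=d(1,k)$. For an interval $I$ with endpoints $i$ and $j$, we write $d(I)=d(i,j)$. By (3), this is the diameter of $I$.

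**Theorem 1.** *Let $K=2048$. There exist positions $a_1<\dots<a_k$ such that*
$$\frac{d(i',j')}{a_{j'}-a_{i'}}\le K\,\frac{d(i,j)}{a_j-a_i}\qquad\text{whenever}\quad i'\le i<j\le j'.\tag{5}$$

*Proof.* Extend $d$ to the real segment $[1,k]$ by
$$d(s,t)=E\big[d(\lfloor s+\xi\rfloor,\lfloor t+\xi\rfloor)\big],$$
where $\xi$ is uniform on $[0,1)$. The extension agrees with $d$ on integers. It satisfies (3), the triangle inequality, and $d(s,t)\le D|s-t|$. In particular it is continuous.

Put $\Delta_n=8^{-n}D$. We construct nested partitions of $[1,k]$ into intervals, called *pieces*, such that every piece $R$ of level $n$ satisfies
$$\Delta_n\le d(R)<2\Delta_n.$$
Level $0$ consists of the whole segment. To divide a piece of level $n$, repeatedly remove from its left end an interval of diameter exactly $\Delta_{n+1}$, as long as the remainder has diameter at least $2\Delta_{n+1}$. Each removed interval has length at least $\Delta_{n+1}/D$, so the process stops. The final remainder has diameter at least $\Delta_{n+1}$ by the triangle inequality, and it is the last child.

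Next we give each piece a density $\delta(R)>0$ and a mass $\lambda(R)=\delta(R)d(R)$. The whole segment has density $1$. If $R$ has level $n$ and children $R_1,\dots,R_N$ from left to right, set
$$\delta(R_t)=\delta(R)\,\gamma^{\min\{t-1,\,N-t\}},\tag{6}$$
where $\gamma\in[1/2,1]$ is chosen so that the children's masses sum to $\lambda(R)$. Such a $\gamma$ exists by continuity. At $\gamma=1$, the sum is at least $\lambda(R)$ by the triangle inequality. At $\gamma=1/2$, it is at most $4\cdot2\Delta_{n+1}\delta(R)=\Delta_n\delta(R)\le\lambda(R)$.

The densities have two properties:

1. A child's density is at most its parent's.
2. Adjacent pieces of the same level have densities within a factor $2$.

The first is clear from (6), as is the second for siblings. For other adjacent pieces the second follows by induction, because the first and last children retain their parent's density.

Stop at a level $T$ with $4\Delta_T\le\min_{i\ne j}d(i,j)$, the minimum being over labels. Spread the mass of each final piece uniformly over it. This defines a measure $\lambda$ that gives every piece its assigned mass. Put $a_i=\lambda([1,i])$. These numbers are strictly increasing, and it remains to show that
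$$\frac{\lambda(I)}{d(I)}\le K\,\frac{\lambda(J)}{d(J)}\tag{7}$$
for nondegenerate intervals $I\subseteq J$ with integer endpoints.

Let $n$ be the least level with $4\Delta_n\le d(J)$. Then $1\le n\le T$ and $d(J)<32\Delta_n$. If $d(I)\ge\Delta_n$, then (7) holds with the constant $32$, because $\lambda(I)\le\lambda(J)$. So assume $d(I)<\Delta_n$.

The interval $J$ contains a piece of level $n$, since otherwise two adjacent pieces would cover it and give $d(J)<4\Delta_n$. Hence every piece of level $n$ that overlaps $J$ in positive length is either contained in $J$ or adjacent to a piece contained in $J$. A piece contained in $J$ has density at most $\lambda(J)/\Delta_n$. By the two properties, all the overlapping pieces and their descendants have density at most
$$\frac{2\lambda(J)}{\Delta_n}\le\frac{64\lambda(J)}{d(J)}.$$

Let $m$ be the greatest level with $\Delta_m>d(I)$. Then $n\le m<T$ and $\Delta_m\le8d(I)$. The interval $I$ contains no piece of level $m$, so it overlaps at most two of them. Therefore
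$$\lambda(I)\le2\cdot2\Delta_m\cdot\frac{64\lambda(J)}{d(J)}\le2048\,d(I)\,\frac{\lambda(J)}{d(J)}.\qquad\square$$

*Remark.* An algorithm need not carry out this construction. After clearing denominators, (5) is a system of $O(k^4)$ homogeneous linear inequalities in the $a_i$. Together with $a_{i+1}-a_i\ge1$, it is feasible by the theorem. Linear programming and scaling thus give *integer* positions of polynomial bit length. We fix such positions from now on.

### 2.1 The Envelope

It is convenient to make the monotonicity in (5) exact and to extend it to all intervals. For a bounded real interval $Q$ of length $|Q|>0$, let $h_{ij}(Q)$ be the length of the smallest interval containing $Q$, $a_i$, and $a_j$. Define
$$\rho(Q)=\max_{i<j}\frac{d(i,j)}{h_{ij}(Q)},\qquad f(Q)=|Q|\,\rho(Q).$$
Both quantities depend only on the endpoints of $Q$.

**Corollary 2.** *The following hold.*

(a) *If $Q\subseteq Q'$, then $\rho(Q)\ge\rho(Q')$ and $f(Q)\le f(Q')$.*

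(b) *If $Q$ is partitioned into intervals $Q_1,\dots,Q_m$, then $f(Q)\le\sum_t f(Q_t)$.*

(c) *For $i<j$, we have $d(i,j)\le f([a_i,a_j])\le Kd(i,j)$.*

*Proof.* The claim about $\rho$ is immediate. We also have $|Q|\le h_{ij}(Q)$ and $h_{ij}(Q')\le h_{ij}(Q)+|Q'|-|Q|$. These imply $|Q|/h_{ij}(Q)\le|Q'|/h_{ij}(Q')$, which completes (a). Part (b) follows from $\rho(Q)\le\rho(Q_t)$.

For the lower bound in (c), use the pair $(i,j)$ in the maximum. For any other pair, the enclosing interval is some $[a_{i'},a_{j'}]\supseteq[a_i,a_j]$. By (3), the pair contributes at most $d(i',j')/(a_{j'}-a_{i'})$, and (5) gives the upper bound. $\square$

Conversely, any positive interval function $f$ satisfying (a), with $\rho(Q)=f(Q)/|Q|$, satisfies (b) and so defines a monotone metric. Property (a) therefore characterizes monotone metrics up to a constant factor.

## 3 Example Metrics

**Priors on differences.** Let $\phi_1<\dots<\phi_k$, and let $g$ be nondecreasing, subadditive, and zero only at the origin. Then $g(|\phi_i-\phi_j|)$ is a monotone metric. When $g$ is concave, (5) holds with $a_i=\phi_i$ and constant $1$.

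**Taxonomies.** An ultrametric is monotone when the leaves of its tree are listed in depth-first order.

**Combined priors.** Sums and maxima of metrics that are monotone for the same order are monotone. For example, $\min\{|i-j|,M\}+\beta\min\{|\log(i/j)|,M'\}$ with $\beta\ge0$ robustly penalizes both absolute and relative changes. A taxonomy of label ranges may be added to it.

**Structured labels.** Distinct vectors that are nondecreasing in every coordinate form a monotone metric under any $\ell_p$ norm. So do stochastically ordered distributions on the line under any Wasserstein distance, because their quantile functions are pointwise ordered.

The class is much larger than the first family, even up to distortion. Take two consecutive blocks of $n+1$ labels. Let the distances be $|i-j|$ in the first block, $\sqrt n$ in the second, and $n$ across the blocks. This metric is monotone. Suppose that $d(i,j)\le g(|\phi_i-\phi_j|)\le c\,d(i,j)$ for some positions $\phi_i$, a nondecreasing $g$, and $c<\sqrt n$. If $s$ is the least spacing in the second block, then $g(s)\ge\sqrt n$ and $g(ns)<n$. Consecutive labels of the first block must then be less than $s$ apart. Its two ends are less than $ns$ apart, which contradicts their distance $n$. Thus every prior on differences distorts this metric by $\Omega(\sqrt k)$.

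## 4 Random Binning Hierarchies

A *hierarchy* is a rooted tree whose nodes are intervals of labels. The root is $[k]$, the leaves are singletons, and every internal node is partitioned by at least two children. For labels $x<y$, let $J_1,\dots,J_m$ be, from left to right, the children of their lowest common ancestor that meet $[x,y]$. The *chain distance* is
$$\ell(x,y)=\sum_{t=1}^{m-1}d(J_t\cup J_{t+1}).\tag{8}$$
For any consecutive label intervals with $m\ge2$, the triangle inequality and (3) give
$$d(J_1\cup\dots\cup J_m)\le\sum_{t=1}^{m-1}d(J_t\cup J_{t+1}).\tag{9}$$
In particular, $\ell\ge d$. An ultrametric would charge two separated labels the whole diameter of their common ancestor, while (8) charges only for the children between them.

### 4.1 Nested Bins

**Theorem 3.** *One can sample in polynomial time a hierarchy with $E[\ell(x,y)]\le80K\,d(x,y)$ for all $x<y$.*

*Proof.* Let $S$ be the least power of two with $S\ge\max\{2,a_k-a_1\}$. Draw $b$ uniformly from $\{0,\dots,S-1\}$. The *bins* are the intervals $[b+ms,b+(m+1)s)$ with $m\in\mathbb Z$ and $s\in\{1,2,4,\dots,S\}$. Write $2Q$ for the interval with the same center as $Q$ and twice its length.

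We use a stopping rule of Calderón–Zygmund type. Say that $Q$ *stops at level $n$* if $|Q|=1$ or $\rho(2Q)\ge2^n$. Let $\mathcal P_n$ be the partition of the line into the maximal bins that stop at level $n$. We use the levels $n\ge n_0$, where the integer $n_0$ is defined by
$$2^{n_0-1}\le D/(2S)<2^{n_0}.$$
Since $\rho(2Q)\le D/(2|Q|)$, no bin of width $S$ stops at these levels. Hence each $Q\in\mathcal P_n$ has a parent bin $Q^+$ that does not stop, and Corollary 2(a) gives
$$f(Q)\le f(2Q^+)<2^{n+2}|Q|.\tag{10}$$

The partitions are nested. Once $2^n>D$, they consist of unit bins, each holding at most one position. Our hierarchy consists of $[k]$ and the distinct nonempty label sets of the bins in these partitions. There are $O(\log S)$ relevant levels, and only bins containing a position need be examined, so sampling takes polynomial time.

Fix $x<y$ and put $I=[a_x,a_y]$. Let $Q_x^n$ and $Q_y^n$ be the bins of $\mathcal P_n$ containing $a_x$ and $a_y$. Let $N\ge n_0$ be the first level at which they differ. We claim that
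$$2^N\le2\rho(I).\tag{11}$$
If $N=n_0$, this follows from $\rho(I)\ge D/S$. Otherwise $I$ lies in a bin $Q\in\mathcal P_{N-1}$ of width greater than $1$, so $\rho(I)\ge\rho(2Q)\ge2^{N-1}$.

The children in (8) are the nonempty label sets of the bins of $\mathcal P_N$ from $Q_x^N$ to $Q_y^N$. By Corollary 2, each term of (8) is at most the sum of $f$ over the bins of its two children and the empty bins between them. The two outer bins are counted once. Every other bin lies within $I$ and is counted at most twice. By (10),
$$\ell(x,y)\le2^{N+2}\big(2|I|+|Q_x^N|+|Q_y^N|\big).\tag{12}$$

We next show that, for each fixed $n$,
$$E\big[|Q_x^n|\,\mathbf 1\{Q_x^n\ne Q_y^n\}\big]\le2|I|.\tag{13}$$
On this event, $Q_x^n=[t-s,t)$ for one of the $|I|$ integers $t\in(a_x,a_y]$. Fix $t$, and let $s^*\le S$ be the largest power of two for which the interval $[t-s^*,t)$ stops at level $n$. This number does not depend on $b$. If $[t-s,t)$ is a bin with $s\le s^*/4$, then the double of its parent lies in
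$$[t-3s,\,t+2s]\subseteq[t-3s^*/2,\,t+s^*/2].$$
The right side is the double of $[t-s^*,t]$, and $s^*>1$. Hence the parent stops, and $[t-s,t)\notin\mathcal P_n$. Only the widths $s^*$ and $s^*/2$ remain. An interval $[t-s,t)$ is a bin with probability $1/s$, so each $t$ contributes at most $2$ to the expectation. This proves (13).

The mirror argument gives the same bound for $Q_y^n$. Combining (11)–(13),
$$E[\ell(x,y)]\le16\rho(I)|I|+\sum_{n:\,2^n\le2\rho(I)}2^{n+2}\cdot4|I|\le80f(I)\le80K\,d(x,y).\qquad\square$$

### 4.2 Windows

We now convert an arbitrary hierarchy into a weighted family of intervals suited to minimum cuts. There are three steps.

1. *Thin the tree.* Retain the root. For a retained node $C$ that is not a singleton, its *parts* are the maximal descendants $J$ with $d(J)\le d(C)/2$. They partition $C$. Retain them and continue recursively.
2. *Bin the parts.* Place the parts of $C$ in order as points on a line, with distance $d(J\cup J')$ between consecutive parts $J,J'$. Lay down a uniformly shifted grid of width $d(C)/2$. The union of the parts in one nonempty grid cell is a *window* of $C$.
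3. *Weight the prefixes.* For a window $W$ of $C$ with parts $J_1,\dots,J_m$, put $W_t=J_1\cup\dots\cup J_t$. Set $c(W_t)=d(J_t\cup J_{t+1})$ for $t<m$, and $c(W_m)=d(C)$.

For rational $d$, we may scale all distances to even integers and use integer shifts. Windows of different nodes are regarded as distinct. There are fewer than $2k$ of them. Define
$$H(x,y)=\sum_W\sum_t c(W_t)\,\big|\mathbf 1_{W_t}(x)-\mathbf 1_{W_t}(y)\big|.\tag{14}$$

**Theorem 4.** *For every hierarchy and all $x<y$, the expectation over the shifts satisfies $E[H(x,y)]\le13\,\ell(x,y)$.*

*Proof.* Let $C$ be the lowest retained node containing $x$ and $y$, and put $L=d(C)/2$. Let $\ell'$ be the distance between their parts on the line of step 2, and put $r=\min\{\ell',L\}$. We first show that
$$d(x,y)/2\le r\le\ell(x,y).\tag{15}$$
The lower bound follows from (9) and $d(x,y)\le2L$. For the upper bound, let $C'\subseteq C$ be the lowest common ancestor of $x$ and $y$ in the original hierarchy. It lies in no part of $C$, so $d(C')>L$. If all its children meeting $[x,y]$ have diameter at most $L$, then they are parts of $C$, and $\ell'=\ell(x,y)$. Otherwise some term of (8) exceeds $L$. This proves (15).

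Note also that every part of $C$ meeting $[x,y]$ has diameter at most $r$, and that $x$ and $y$ fall in different windows of $C$ with probability $r/L$.

We now sum (14) node by node. A node containing neither label contributes zero, and so does a proper ancestor of $C$. The prefix weights of a single window of a node $C''$ sum to at most $\frac32d(C'')$. The retained nodes that contain $x$ but not $y$ have diameters at most $r,r/2,r/4,\dots$, so together they contribute at most $3r$. The same holds with $x$ and $y$ exchanged.

If $x$ and $y$ share a window of $C$, then $\ell'<L$ and $C$ contributes $\ell'=r$. Otherwise it contributes at most $3d(C)=6L$. Its expected contribution is therefore at most $7r$, and the total is at most $13r$. $\square$

For a random partition of $[k]$ into intervals, the probability of separating two labels is a monotone pseudometric. In the translation-invariant case on the line, grids of random width realize the kernels of Pólya's criterion [19, 21]. The preceding results give a counterpart without translation invariance.

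**Corollary 5.** *For every monotone metric there is a random partition of $[k]$ into intervals such that*
$$\tfrac12d(x,y)\le D\cdot\Pr(x\text{ and }y\text{ are separated})\le320K\,d(x,y).$$

*Proof.* Sample the hierarchy of Theorem 3 and its windows. Let layer $n\ge0$ consist of the retained nodes with diameter in $(2^{-n-1}D,2^{-n}D]$. The nodes of one layer are disjoint. Choose layer $n$ with probability $2^{-n-1}$, and cut $[k]$ at both ends of every window of its nodes.

Condition on the hierarchy, and use $C,L,r$ from the preceding proof. The layer of $C$ satisfies $L\le2^{-n-1}D<2L$, so it contributes between $r$ and $2r$ to the middle expression. Any other node that produces a cut between $x$ and $y$ lies within a part of $C$ meeting $[x,y]$. Its layer thus satisfies $2^{-n-1}D<r$, and all such layers contribute at most $2r$ together. The middle expression lies in $[r,4r]$. Now apply (15) and Theorem 3. $\square$

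## 5 Inference by Minimum Cuts

### 5.1 Window Moves

Fix a hierarchy and its windows. Divide the energy among the vertices by setting
$$F_u(z)=\theta_u(z_u)+\tfrac12\sum_{v:\,uv\in\mathcal E}w_{uv}\,d(z_u,z_v),$$
so that $F=\sum_uF_u$. Working upward, we compute a labeling $z^C:V\to C$ for each retained node $C$. For a singleton there is only one choice. For any other node, start from a constant labeling $z:V\to C$ and improve it as follows.

Let $W$ be a window of $C$ with parts $J_1,\dots,J_m$. Write $z^t=z^{J_t}$ for $t\le m$ and $z^{m+1}=z$. Minimize over $\sigma:V\to\{1,\dots,m+1\}$ the function
$$\Psi(\sigma)=\sum_uF_u(z^{\sigma_u})+\sum_{uv}w_{uv}\sum_{t=1}^mc(W_t)\,\big|\mathbf 1\{\sigma_u\le t\}-\mathbf 1\{\sigma_v\le t\}\big|.\tag{16}$$

This takes one minimum cut in the usual layered graph [11]. For each $u$, form a path from the source through $(u,1),\dots,(u,m)$ to the sink. Its $t$th arc has capacity $F_u(z^t)$, and its reverse arcs have infinite capacity. For each edge $uv$, join $(u,t)$ and $(v,t)$ in both directions with capacity $w_{uv}c(W_t)$. A finite cut severs exactly one arc $\sigma_u$ on each path and has value $\Psi(\sigma)$.

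The fused labeling $z'_u=z_u^{\sigma_u}$ satisfies $F(z')\le\Psi(\sigma)$. Indeed, the first sum in (16) pays for the unary costs and for every edge with $\sigma_u=\sigma_v$. The second sum pays for an edge with $\sigma_u<\sigma_v\le m$ by (9). It pays for an edge with $\sigma_u<\sigma_v=m+1$ because $c(W_m)=d(C)$.

Given a tolerance $\eta>0$, we replace $z$ by $z'$ whenever $\min\Psi<F(z)-\eta$. When no window of $C$ permits this, we set $z^C=z$.

### 5.2 Approximation Guarantee

**Theorem 6.** *Let $\alpha=1040K$. Given a rational instance of (1) with a monotone metric and $0<\epsilon\le1$, a randomized algorithm runs in time polynomial in the input size and $1/\epsilon$ and returns $z$ with*
$$E[F(z)]\le(1+\epsilon)(U+\alpha P)$$
*for every solution of the relaxation (2). In particular, the approximation factor is at most $(1+\epsilon)\alpha$, and the integrality gap is at most $\alpha$.*

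*Proof.* Sample the hierarchy of Theorem 3 and its windows once. Fix any solution of the relaxation; it is used only in the analysis. Put
$$B=U+\sum_{uv}w_{uv}E_{\pi_{uv}}[H(x,y)].$$
Theorems 3 and 4 give $E[B]\le U+\alpha P$.

We first show that the procedure of Section 5.1 ends with
$$F(z^{[k]})\le B+2k\eta.\tag{17}$$
For a retained node $C$, define $\Phi(C)=\sum_up_u(C)F_u(z^C)$. Let $W$ be a window of $C$ with parts $J_1,\dots,J_m$. At termination, $F(z^C)\le\Psi(\sigma)+\eta$ for every $\sigma$.

Draw $\tau$ uniformly from $(0,1]$. Let $\sigma_u$ be the least $t$ with $p_u(W_t)\ge\tau$, or $m+1$ if there is none. Then $\Pr(\sigma_u=t)=p_u(J_t)$ for $t\le m$, and $\Pr(\sigma_u=m+1)=1-p_u(W)$. The two indicators in (16) differ with probability $|p_u(W_t)-p_v(W_t)|$. Averaging over $\tau$ and rearranging gives
$$\sum_up_u(W)F_u(z^C)\le\sum_{t=1}^m\Phi(J_t)+\sum_{uv}w_{uv}\sum_{t=1}^mc(W_t)\,|p_u(W_t)-p_v(W_t)|+\eta.$$

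Over the windows of $C$, the left sides sum to $\Phi(C)$. When we sum over all retained nodes that are not singletons, the intermediate values of $\Phi$ cancel. The root leaves $\Phi([k])=F(z^{[k]})$, and the singletons leave $\sum_i\Phi(\{i\})=U$. Finally,
$$|p_u(W_t)-p_v(W_t)|\le E_{\pi_{uv}}\big|\mathbf 1_{W_t}(x)-\mathbf 1_{W_t}(y)\big|.$$
With (14), this proves (17).

It remains to choose $\eta$ and bound the number of moves. Start with any labeling, and let $A$ be its energy. If $A=0$, return it. Otherwise run the procedure with unary costs $\min\{\theta_u(i),A\}$ and tolerance $\eta=\epsilon A/(8k)$. Each node starts with energy at most $|V|A$, so it accepts at most $8k|V|/\epsilon$ moves.

Truncation cannot increase $U$. By (17), the output therefore has truncated energy $A'\le B+\epsilon A/4$. If $A'<A$, the output uses no truncated entry, and $A'$ is its true energy.

If $A'<A/2$, repeat from the new labeling. This happens only polynomially many times, because all energies have a common denominator of polynomial bit length. Otherwise return the better of the two labelings, whose energy is $\min\{A,A'\}$. In that case $A\le2A'$, so
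$$A'\le\frac{B}{1-\epsilon/2}\le(1+\epsilon)B.$$
Taking expectations proves the main bound. Letting $\epsilon\to0$ gives $\min_zF(z)\le U+\alpha P$, and hence the bound on the gap. $\square$

The coefficient of $U$ in the last inequality is $1$, which yields a statement about couplings. Let $\mathrm{EMD}(p,q)$ be the minimum of $E[d(x,y)]$ over all couplings of $p$ and $q$.

**Corollary 7.** *Any finite family of distributions $p_u$ on a monotone metric has a joint coupling $(X_u)$ such that $E[d(X_u,X_v)]\le\alpha\,\mathrm{EMD}(p_u,p_v)$ for all $u,v$.*

*Proof.* These requirements form a linear system in the joint distribution. If it is infeasible, Farkas' lemma gives real costs $\theta_u(i)$ and weights $w_{uv}\ge0$ such that
$$F(z)>\sum_uE_{p_u}[\theta_u]+\alpha\sum_{uv}w_{uv}\,\mathrm{EMD}(p_u,p_v)\qquad\text{for all }z.$$
Adding a constant to $\theta_u$ changes both sides equally, so we may assume $\theta_u\ge0$. This contradicts $\min_zF(z)\le U+\alpha P$ with optimal edge couplings. That inequality also holds for real data, by (17) with $\eta\to0$. $\square$

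Applying the partition of Corollary 5 to $X_u$ gives a hash of distributions whose separation probability is within constant factors of $\mathrm{EMD}/D$. For general metrics the corresponding loss is $O(\log k)$ [4, 7, 17].

### 5.3 Discussions

The theorem is stable under distortion. If a pairwise potential $\psi$ satisfies $d\le\psi\le\beta d$ for a monotone metric $d$, then running the algorithm with $d$ gives the factor $O(\beta)$. For a positive potential that satisfies (3) but violates the triangle inequality, one may take $d$ to be its shortest-path metric. This metric is monotone, because clamping a path to a subinterval does not increase its cost.

Circular labels, such as phases or hues, are also covered. Suppose that the labels lie on a cycle and that every pair $x,y$ is joined by an arc of diameter $d(x,y)$. Let $x_0,\dots,x_m$ be an arc whose ends realize the diameter $D$. Draw $\tau$ uniformly from $(0,D]$, and cut the cycle just before the first $x_t$ with $d(x_0,x_t)\ge\tau$. A subarc of $x_0,\dots,x_m$ with diameter $s$ is cut with probability at most $s/D$. The short arc of $x,y$ meets $x_0,\dots,x_m$ in at most two subarcs. If $d'(x,y)$ denotes the diameter of the arc that avoids the cut, then $d'$ is a monotone metric with $d'\ge d$ and $E[d']\le3d$. Theorem 6 thus holds with $3\alpha$ in place of $\alpha$.

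Two limitations remain. Our constant, about $2.1\times10^6$, is large, so the gain over $O(\log k)$ is asymptotic and does not improve the specialized constants quoted in Section 1. For a given metric, $K$ may be replaced by any value for which the linear system (5) is feasible. Also, the one-dimensional structure matters. Hashing for EMD with constant distortion is impossible on planar grids, since their transportation metrics do not embed into $L_1$ with bounded distortion [18].

## 6 Summary of Contributions and Conclusion

This paper shows that compatibility with an order suffices for constant-factor metric labeling.

First, every monotone metric has coordinates in which distance per unit length decreases under inclusion, up to an absolute constant (Theorem 1 and Corollary 2). This supplies the role of concavity for penalties whose shape varies along the label scale.

Second, random bins in these coordinates give a hierarchy whose chain distance has constant expected distortion (Theorem 3). Consequently, monotone metrics coincide, up to scaling and a constant factor, with the separation probabilities of random interval partitions (Corollary 5).

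Third, minimum cuts on this hierarchy reduce the approximation factor from $O(\log k)$ to $O(1)$ for the whole class. The same analysis bounds the integrality gap and the loss in coupling many distributions at once (Theorem 6 and Corollary 7). The best value of the constant remains open.
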